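# Lower Bounds for State Aggregation in Trajectory Sampling Search, Assuming Sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Hostetler, Fern, and Dietterich (2014) showed that depth-$d$ trajectory sampling over a $(p,q)$-consistent abstraction loses at most $2dp$ in the limit, whatever the value of $q$. With $A$ actions and $k$ abstract states per depth, their tree has size $(Ak)^d$, although a number of trajectories linear in $k$ contains enough information. We show that the stochastic branching is needed for computational reasons.

Our lower bounds assume that sparse learning parity with noise (LPN) is hard and that $A$ is a power of two. Fix $\gamma>0$ and a target loss $\Lambda$ between $2dp$ and $pA^{(1-\gamma)d}$, and let $\nu=\min\{d,dq/\Lambda\}$. If $\nu$ and the reward range are large enough, then as $k$ grows the best polynomial-time trajectory sampler uses $k^{\Theta(\nu)}$ trajectories. For $p=0$, we show that the best effective branching factor of efficient trajectory samplers with polynomial dependence on $k$ is $A^2$, while $A$ suffices with unlimited computation.

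## Introduction

State aggregation reduces the stochastic branching of Monte Carlo tree search (MCTS). Hostetler, Fern, and Dietterich (2014) analyzed abstractions in which aggregated states share an action that is within $p$ of optimal and have optimal values within $q$ of each other. They bounded the loss at the root by $2d(p+mq)$, where $m$ measures error in the weighting of ground states. Trajectory sampling algorithms such as their $\chi$-UCT have $m=0$, so the bound becomes $2dp$. They therefore recommended trajectory sampling when $q$ is large.

This guarantee concerns a tree with branching factor $Ak$, where $A$ is the number of actions and $k$ the number of abstract states. The factor $k$ looks avoidable. Some nearly optimal policy depends only on the current abstract state and depth, and there are only $A^{kd}$ such policies. About $kA^d$ trajectories suffice to evaluate all of them (Kearns, Mansour, and Ng 1999). One might hope for an efficient algorithm that shares information between tree nodes and keeps the bound $2dp$ without paying $k^d$.

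In this paper, we rule out such an algorithm under the sparse LPN assumption, for $A$ a power of two. Our main result determines, up to a constant factor, the exponent of $k$ needed by polynomial-time trajectory sampling. For target losses $\Lambda$ from $2dp$ up to $pA^{(1-\gamma)d}$, the exponent is $\Theta(\min\{d,dq/\Lambda\})$, provided this minimum and the reward range are large enough. Thus when $q$ is large, a planner that reduces the exponent to $o(d)$ must amplify $p$ by $A^{(1-o(1))d}$ in place of $2d$. Amplification by $A^d$ is achievable with a constant exponent, so this threshold is sharp.

We then consider abstractions that preserve an optimal action exactly. Under the same assumptions, efficient planners with polynomial dependence on $k$ need $A^{(2-o(1))d}$ trajectories, essentially the square of the depth dependence that suffices statistically. Finally, we give the matching algorithms, which are adaptations of known methods.

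## Background

We consider finite MDPs whose states are arranged in layers $0,\dots,d$, with a single root $s_0$ in layer $0$. There are $A\ge2$ actions, and each leads to the next layer. Rewards satisfy $|R(s)|\le R_{\max}$. In layer $d$ we have $V^*(s)=R(s)$, and elsewhere

$$Q^*(s,a)=R(s)+\sum_{s'}P(s,a,s')V^*(s'),\qquad V^*(s)=\max_aQ^*(s,a).$$

### Abstractions and Planners

An abstraction $\chi$ partitions each layer into at most $k$ classes. It is *$(p,q)$-consistent* if every class $x$ has an action $a^*(x)$ such that

$$V^*(s)-Q^*(s,a^*(x))\le p,\qquad |V^*(s)-V^*(\tilde s)|\le q\qquad\forall s,\tilde s\in x. \tag{1}$$

Only the second condition applies in layer $d$. Applying such a $\chi$ element-wise to trajectories gives a $(p,q)$-consistent partition in the sense of Hostetler, Fern, and Dietterich (2014). The case $(0,\infty)$ is the $\pi^*$-irrelevance of Li, Walsh, and Littman (2006).

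A *trajectory planner* knows $d,A,k,p,q,R_{\max}$ and simulates trajectories from $s_0$. At each step it sees the ground state, its class, and its reward. It may choose actions using everything it has seen, but it cannot restart the simulator below the root. The planner *has loss $\Lambda$* if, on every instance with these parameters, it returns with probability at least $2/3$ an action $a$ satisfying $V^*(s_0)-Q^*(s_0,a)\le\Lambda$.

With all parameters but $k$ fixed, we call a planner *tractable* if its running time is polynomial in $k$ and the length of a state's encoding. The degree may depend on the fixed parameters. In particular, building the whole abstract tree is tractable.

### Sparse LPN

Fix a sparsity $w$ and a correlation $\rho\in(0,1)$. A sample is a uniformly random $w$-element set $T\subseteq[n]$ together with a sign $y\in\{\pm1\}$. In the *planted* case, a secret $z\in\{\pm1\}^n$ is drawn uniformly, and samples are then independent with $\mathbb E[y\mid T]=\rho\prod_{i\in T}z_i$. In the *null* case, the signs are independent and fair.

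**Assumption 1.** *There are constants $\delta\in(0,1/2)$, rational $\rho\in(0,1)$, and $w_0$ such that, for every $w\ge w_0$, no randomized polynomial-time algorithm given $n^{\delta w}$ samples distinguishes the two cases with advantage $1/10$ for all large $n$.*

This problem is also called noisy XOR, and assumptions of this kind go back to Feige (2002) and Alekhnovich (2003). Known polynomial-time methods need about $n^{w/2}$ samples. Bangachev et al. (2024) review the evidence for hardness. Constants below may depend on $\delta$, $\rho$, and $w_0$.

## A Hard Family of Abstractions

Rewarding the parity of a planner's mistakes is a natural way to hide the optimal policy. However, it violates (1), because a planner that has made one mistake should make another. We repair this with a *refund*: the most recent penalty is returned if the planner plays perfectly until the end. The refund makes correct play optimal everywhere, but the test for perfect play leaks information through its low-degree terms. We delete those terms, at a cost in $p$ that is exponentially small.

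### The Construction

Let $A=2^r$ and identify actions with $\{\pm1\}^r$. The other parameters are integers $J\ge0$ and $K,\ell,L,W\ge1$, and reals $\theta\in(0,1/2]$ and $\lambda>0$. The depth is $d=1+J\ell+L$.

There are $N=r(d-1)$ *positions* $u=(j,i)$, one for each action coordinate $i$ at each depth $1\le j<d$. An instance hides a root action $a^\circ$ and a table $z_u\in\{\pm1\}^K$ for every position. On arrival at depth $j$, an independent uniform index $\xi_u\in[K]$ is revealed for each position at that depth. If the planner then chooses coordinates $a_u$, we write

$$e_u=a_u\,z_u(\xi_u),\qquad e_S=\prod_{u\in S}e_u.$$

A *mistake* is a position with $e_u=-1$.

Divide depths $1,\dots,d-1$ into $J$ *short blocks* of $\ell$ steps followed by a *final block* of $L$ steps. Let $I_b$ be the positions in block $b$. A short block is *odd* if $e_{I_b}=-1$. Define

$$g=\mathbb 1\{\text{no mistake in blocks }1,\dots,J\}+\sum_{b=1}^J\frac{1-e_{I_b}}2\,\mathbb 1\{\text{no mistake in blocks }b+1,\dots,J\}. \tag{2}$$

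Thus $g=1$ if the short blocks contain no mistake or if the last one containing a mistake is odd. Otherwise $g=0$. Let

$$\psi^\circ=2^{-rL}\sum_{S\subseteq I_{J+1}}e_S,\qquad \psi=2^{-rL}\sum_{S\subseteq I_{J+1},\ |S|\ge W}e_S.$$

The function $\psi^\circ$ is the indicator that the final block has no mistake. We have $|\psi|\le1$ and

$$|\psi-\psi^\circ|\le\tau:=2^{-rL}\sum_{i<W}\binom{rL}{i}. \tag{3}$$

After the last action of block $b$, a coin $c_b\in\{\pm1\}$ is tossed, and the next state has reward $(\lambda/\theta)c_b$. All other rewards are zero. If the root action was not $a^\circ$, the coins are fair. If it was $a^\circ$, coin $b$ has conditional mean $\theta f_b$, where

$$f_b=\tfrac12e_{I_b}\quad(b\le J),\qquad f_{J+1}=g\,\psi.$$

A ground state records all indices, actions, and coins so far. This defines the MDP $M$. The *ideal* MDP $M^\circ$ uses $\psi^\circ$ in place of $\psi$.

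The abstraction keeps the depth, the root action, the $r$ indices just revealed, and the current reward. It does not depend on the hidden data, and we may take $k=2AK^r$.

### Consistency

**Lemma 1.** *The abstraction is $(0,\lambda)$-consistent for $M^\circ$ and $(2\lambda\tau,\lambda+2\lambda\tau)$-consistent for $M$. The value $Q^*(s_0,a^\circ)$ equals $\lambda(J/2+1)$ in $M^\circ$ and is at least $\lambda(J/2+1-\tau)$ in $M$. All other root actions have value zero in both.*

*Proof.* Below a root action other than $a^\circ$, all actions tie and $V^*(s)=R(s)$. Classes in layer $d$ also have constant value.

Now consider a state $s$ of $M^\circ$ below $a^\circ$ whose next action belongs to block $b$. Its expected future reward is $\lambda\,\mathbb E\sum_{b'\ge b}f_{b'}$. We show that making no further mistake maximizes this sum over all completions of the sequence $e$.

If $b=J+1$, this is immediate, and the maximum is $0$ or $1$. If $b\le J$, the sum equals

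$$\frac{J-b+1}2-O+g\psi^\circ,$$

where $O$ counts the odd blocks among $b,\dots,J$. If the completed sequence has a mistake in these blocks, then $g\le O$, so the sum is at most $(J-b+1)/2$. There are two cases.

- Block $b$ already contains a mistake. Then the bound applies to every completion. Correct play gives $g=O$ and $\psi^\circ=1$, which attains it.
- Block $b$ contains no mistake yet. All completions without mistakes in blocks $b,\dots,J$ have $O=0$ and the same $g\in\{0,1\}$. Correct play gives $(J-b+1)/2+g$, which is at least the value of any completion.

The correct action depends only on the depth and the current indices, so it is shared throughout a class. At each depth, $V^*(s)-R(s)$ lies in an interval of length $\lambda$. This proves consistency for $M^\circ$. Correct play from depth $1$ has value $\lambda(J/2+1)$.

The two MDPs differ only in the last transition, where expected rewards differ by at most $\lambda\tau$. Their $Q^*$ and $V^*$ functions therefore differ by at most $\lambda\tau$, which gives the claims for $M$. □

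### Simulation from Noisy Parities

We next simulate $M$ without knowing its tables. Fix an odd $w\ge\max\{w_0,4/\delta\}$ and set

$$D=\lceil4/\delta\rceil,\qquad W=2Dw,\qquad t=\lfloor\delta w/2\rfloor,\qquad K=\lfloor(n-t)/N\rfloor,$$

$$h^*=\lceil N/w\rceil+1,\qquad \Phi=2^{J+1}(J+1),\qquad \theta=\rho^{h^*}/\Phi. \tag{4}$$

Throughout this subsection, $n$ is large, $N=O(\log n)$, and $r\ell\ge W$ if $J>0$. We divide the $n$ secret variables into the $N$ tables, $t$ *spare* variables, and an unused remainder.

**Lemma 2.** *Let $S$ be a set of at least $W$ positions. Using at most $h^*(2N)^wn^t$ samples in expectation, we can generate independent uniform indices $(\xi_u)_{u\in S}$ and a sign $y$ with the following property. In the planted case,*

$$\mathbb E[y\mid\xi]=\rho^h\prod_{u\in S}z_u(\xi_u)$$

*for a known $h\le h^*$. In the null case, $y$ is fair and independent of $\xi$.*

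*Proof.* Since $w$ is odd, one of $h=\lceil|S|/w\rceil$ and $h=\lceil|S|/w\rceil+1$ makes $hw-|S|$ even, say equal to $2v$. We have $h\ge2D$ and $t\ge\delta w/4$, so

$$v<w\le Dt\le\lfloor h/2\rfloor t.$$

Write $v=v_1+\dots+v_{\lfloor h/2\rfloor}$ with $0\le v_i\le t$.

Form $h$ templates with $w$ slots each. Put the first $v_i$ spare variables in both template $2i-1$ and template $2i$. Assign the remaining $hw-2v=|S|$ slots bijectively to $S$. A sample *matches* a template if its set consists of the specified spare variables and one variable from the table of each specified position.

For each template, read fresh samples until one matches. The matches supply independent uniform indices. Let $y$ be the product of their signs. Each spare variable occurs an even number of times and cancels, so $y$ has the required law.

Since $K\ge n/(2N)$, a sample matches with probability at least $K^{w-t}/n^w\ge(2N)^{-w}n^{-t}$. This gives the sample bound. □

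Several coins depend on the same indices, so we cannot generate each coin by a separate call to Lemma 2. Instead, we express their joint law as a mixture in which at most one coin is biased.

**Lemma 3.** *Given $a^\circ$, a trajectory with adaptively chosen actions can be simulated with at most one call to Lemma 2 and polynomial additional time. In the planted case it has the law of a trajectory of $M$. In the null case its indices are uniform and its coins are fair, all independently.*

*Proof.* Root actions other than $a^\circ$ need no samples. For $a^\circ$, define

$$F_b=f_b\prod_{b'<b}(1+\theta c_{b'}f_{b'})=\sum_S\widehat F_b(S;c_{<b})\,e_S,$$

where the right side is the multilinear expansion in $e$. Let $\alpha(b,S)=\max_{c_{<b}}|\widehat F_b(S;c_{<b})|$. These quantities can be computed in time $2^{O(N)}$, which is polynomial in $n$.

Every monomial of $f_b$ contains at least $W$ positions of block $b$, and the other factors involve only earlier blocks. Hence $\alpha(b,S)>0$ implies that $|S|\ge W$ and that $S$ lies in blocks $1,\dots,b$.

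Let $\|f\|$ be the sum of the absolute coefficients of $f$. This norm is submultiplicative. Each indicator in (2) is a product of factors $(1+e_u)/2$ and has norm $1$. Thus $\|g\|\le J+1$, and also $\|\psi\|\le1$. Expanding $F_b$ and bounding each term in absolute value, which removes its dependence on the coins, gives

$$\sum_{b,S}\alpha(b,S)\le2^J\sum_b\|f_b\|\le2^J\left(\frac J2+J+1\right)\le\Phi.$$

The simulator selects the pair $(b,S)$ with probability $\alpha(b,S)/\Phi$, and selects nothing with the remaining probability. If it selects a pair, it obtains $(\xi_u)_{u\in S}$ and $y$ from Lemma 2. It draws all other indices uniformly and reveals the indices one depth at a time. All coins are fair except the selected coin $b$, which has mean

$$\frac{\theta\Phi}{\rho^h}\cdot\frac{\widehat F_b(S;c_{<b})}{\alpha(b,S)}\cdot y\prod_{u\in S}a_u.$$

This lies in $[-1,1]$ by (4), and it uses only actions and coins that precede the toss. In the null case, $y$ makes this coin fair too.

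In the planted case, first fix the action sequence. The indices are uniform regardless of the selection. Averaging over $y$ and the selection, the probability of the coin sequence $c$ given the indices is

$$2^{-(J+1)}\Big(1+\theta\sum_bc_bF_b\Big)=\prod_{b=1}^{J+1}\frac{1+\theta c_bf_b}2,$$

where the equality is a telescoping sum. This is its probability in $M$.

Neither the simulator nor $M$ uses future actions. For an adaptive planner, the probability of a trajectory in either process is therefore its probability under the fixed action sequence, multiplied by the planner's action probabilities. The two laws agree. □

**Lemma 4.** *Under Assumption 1, no planner using $\mathrm{poly}(n)$ time and at most $n^{\delta w/4}$ trajectories returns $a^\circ$ on every instance $M$ with probability at least $2/3-o(1)$.*

*Proof.* Given such a planner, draw $a^\circ$ uniformly and run the planner on the simulator, stopping it if it exceeds its time or trajectory budget. Declare "planted" if it returns $a^\circ$.

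The expected number of samples required is at most $n^{\delta w/4}h^*(2N)^wn^t=o(n^{\delta w})$. By Markov's inequality, a supply of $n^{\delta w}$ samples runs out with probability $o(1)$.

In the planted case, we declare "planted" with probability at least $2/3-o(1)$. In the null case with an unlimited supply, the planner's view is independent of $a^\circ$, so the probability is at most $1/A\le1/2$. The advantage is at least $1/6-o(1)$, contradicting Assumption 1. □

## Hardness Results

We can now prove the lower bounds. The first concerns approximate abstractions and lets $k$ grow with everything else fixed.

**Theorem 1.** *Under Assumption 1, for every $\gamma\in(0,1/2]$ there is $\kappa>0$ with the following property. Let $A$ be a power of two, let $p,q,\Lambda>0$, and let $\nu=\min\{d,dq/\Lambda\}$. Suppose that*

$$\Lambda\le pA^{(1-\gamma)d},\qquad \kappa\nu\ge1,\qquad R_{\max}\ge2^{d/(\kappa\nu)}\Lambda.$$

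*Then no tractable trajectory planner has loss $\Lambda$ using $O(k^{\kappa\nu})$ trajectories.*

*Proof.* Choose $\beta\in(0,1/12)$ with $6\beta+H_2(\beta)\le\gamma$, where $H_2$ is binary entropy. Set

$$\lambda=\tfrac12\min\{q,\Lambda\},\qquad J=\lceil4d/\nu\rceil,\qquad \ell=\lfloor\beta\nu\rfloor,\qquad L=d-1-J\ell.$$

Let $w$ be the largest odd integer with $2Dw\le r\ell$, and set the remaining parameters by (4).

We have $\nu\ge1/\kappa$. By taking $\kappa$ small, independently of $r$, we can ensure that

$$\beta\nu\ge1,\qquad w\ge\frac{\beta r\nu}{4D}\ge\max\{w_0,4/\delta\}.$$

We first check consistency. Since $J\le5d/\nu$, we have $J\ell\le5\beta d$ and $L\ge(1-6\beta)d$. Also $W\le r\ell\le\beta rd$. The entropy bound on binomial sums gives

$$\tau\le2^{-(1-6\beta)rd}\sum_{i\le\beta rd}\binom{rd}{i}\le2^{-(1-6\beta-H_2(\beta))rd}\le A^{-(1-\gamma)d}\le\tfrac12.$$

Hence $2\lambda\tau\le\Lambda\tau\le p$ and $\lambda+2\lambda\tau\le q$. By Lemma 1, the abstraction is $(p,q)$-consistent for $M$.

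Next we check the reward range. Rewards have magnitude at most $\lambda/\theta\le\Lambda\Phi\rho^{-h^*}$. Both $J$ and $h^*\le4Dd/(\beta\nu)+2$ are $O(d/\nu)$, with constants independent of $r$. The rewards are therefore bounded by $2^{d/(\kappa\nu)}\Lambda$ when $\kappa$ is small.

Finally, $d/\nu=\Lambda/(2\lambda)$, so $\lambda J/2\ge\Lambda$. By Lemma 1, every root action other than $a^\circ$ loses more than $\Lambda$. A planner with loss $\Lambda$ must return $a^\circ$ with probability at least $2/3$.

Take $\kappa<\delta\beta/(16D)$, so that $r\kappa\nu<\delta w/4$. Since $k\le2An^r$, a budget of $O(k^{\kappa\nu})$ is at most $n^{\delta w/4}$ for large $n$. States have $O(\log n)$ bits, so a tractable planner runs in time polynomial in $n$. This contradicts Lemma 4. □

When $\Lambda\le q$ we have $\nu=d$, and the reward range need only be a constant multiple of the loss. Taking $\gamma=1/2$ and $\Lambda=2dp$ gives the following.

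**Corollary 1.** *Under Assumption 1, there are constants $\kappa,C>0$ such that the following holds for $A$ a power of two and all large $d$. If $p>0$, $q\ge2dp$, and $R_{\max}\ge Cdp$, then no tractable trajectory planner attains loss $2dp$ with $O(k^{\kappa d})$ trajectories.*

Our second bound concerns $\pi^*$-irrelevance. Here the instance is $M^\circ$, and we use the fact that its low-degree terms take nearly $A^{2d}$ trajectories to detect.

**Theorem 2.** *Let Assumption 1 hold. Fix a power of two $A$ and constants $c,\gamma>0$, and let $R_{\max}=1$. No trajectory planner satisfies all of the following for every $k$, $d$, and $\varepsilon\in(0,1)$:*

- *it has loss $\varepsilon$ under $(0,\infty)$-consistent abstractions;*
- *it runs in time polynomial in $k$, $A^d$, $1/\varepsilon$, and the state length;*
- *it uses at most $(kd/\varepsilon)^cA^{(2-\gamma)d}$ trajectories.*

*Proof.* Let $w$ be a large odd constant. Use (4) with

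$$J=0,\qquad d=\Big\lfloor\frac{\delta w\log_2n}{8r}\Big\rfloor,\qquad L=d-1,\qquad \lambda=\theta,\qquad \varepsilon=\theta/2.$$

Then $N=O(\log n)$ and $A^{2d}\le n^{\delta w/4}$. We also have

$$k\le2A^{1+8r(d+1)/(\delta w)},\qquad 1/\varepsilon\le4\rho^{-(rd/w+2)}.$$

We can therefore fix $w$ so large that $(kd/\varepsilon)^c\le A^{\gamma d/2}$ for all large $n$. A planner as described would use $\mathrm{poly}(n)$ time and at most $A^{(2-\gamma/2)d}\le n^{\delta w/4}$ trajectories. By Lemma 1, it returns $a^\circ$ on $M^\circ$ with probability at least $2/3$.

Run it on $M$ with the same budgets. The only change is the mean of the last coin. Bounding KL divergence by $\chi^2$ divergence, each trajectory contributes at most

$$\frac{\theta^2(\psi^\circ-\psi)^2}{1-\theta^2\psi^2}\le\tau^2.$$

By (3), $\tau\le(N+1)^WA^{-(d-1)}$, where $W$ is constant. The chain rule bounds the divergence between the two complete runs by

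$$A^{(2-\gamma/2)d}\,\tau^2\le A^2(N+1)^{2W}A^{-\gamma d/2}=o(1).$$

By Pinsker's inequality, the planner returns $a^\circ$ on $M$ with probability at least $2/3-o(1)$. This contradicts Lemma 4. □

## Matching Algorithms

Three algorithms show that these bounds are tight and that the obstacle is computational. The first is policy search with reused trajectories (Kearns, Mansour, and Ng 1999). The second is policy search by dynamic programming, or PSDP (Bagnell et al. 2003). The third adapts optimistic lookahead with abstraction (Efroni, Ghavamzadeh, and Mannor 2020) to trajectory sampling. They work for every $A$ and need no hardness assumption.

**Theorem 3.** *Let $0<\varepsilon\le R_{\max}$, and let $\mathrm{poly}$ denote a fixed polynomial in $k,d,A,R_{\max}/\varepsilon$. Under (1), there are trajectory planners with the following guarantees.*

*(a) Loss $dp+\varepsilon$, using $O(kA^dd^3(R_{\max}/\varepsilon)^2\log A)$ trajectories and time exponential in $kd$.*

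*(b) Loss $pA^d+\varepsilon$, using $A^{2d}\,\mathrm{poly}$ trajectories and time.*

*(c) For any $1\le\ell\le d$, loss $dp+(\lceil d/\ell\rceil-1)q+\varepsilon$, using $(Ak)^\ell\,\mathrm{poly}$ trajectories and time.*

*Proof.* Let $V_{\max}=(d+1)R_{\max}$. We may assume $p,q\le2V_{\max}$. Each algorithm finds a policy and returns its first action, whose $Q^*$ value is at least the policy's value.

Let $\pi^\circ$ choose $a^*(x)$ in each class $x$. Iterating (1) from any state $s_j$ in layer $j$ gives

$$\mathbb E^{\pi^\circ}\Big[\sum_{i=j}^{j+\ell-1}R(s_i)+V^*(s_{j+\ell})\Big]\ge V^*(s_j)-\ell p. \tag{5}$$

We also use importance sampling. Let $Y$ be a payoff with $|Y|\le Y_{\max}$, and choose $\ell$ consecutive actions uniformly. For a deterministic policy $\pi$ on those steps, the estimate $A^\ell\,\mathbb 1\{\text{the actions agree with }\pi\}\,Y$ has mean $\mathbb E^\pi Y$. Its magnitude is at most $A^\ell Y_{\max}$ and its second moment is at most $A^\ell Y_{\max}^2$. By Bernstein's inequality,

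$$O\big(A^\ell(Y_{\max}/\sigma)^2\log(2|\Pi|/\zeta)\big) \tag{6}$$

trajectories estimate all policies in a class $\Pi$ to within $\sigma\le Y_{\max}$, except with probability $\zeta$.

*Part (a).* Apply (6) with $\ell=d$ and $\sigma=\varepsilon/2$ to the at most $A^{kd}$ maps from classes to actions. Choose the map with the best estimate. By (5), its value is at least $V^*(s_0)-dp-\varepsilon$.

*Part (b).* We construct a policy $\pi$ from layer $d-1$ upward. At layer $j$, reach $s_j$ by uniform actions, take action $a$, and then follow the part of $\pi$ already constructed. Use these trajectories to estimate

$$\mathbb E\big[\mathbb 1\{\chi(s_j)=x\}\,Q^\pi(s_j,a)\big]$$

to within $\sigma$ for all $x$ and $a$. Let $\pi(x)$ maximize the estimate.

Let $\Delta_j=\mathbb E[V^*(s_j)-V^\pi(s_j)]$, with $s_j$ reached by uniform actions. Comparing with $\pi^\circ$ in each class gives

$$\mathbb E\,V^\pi(s_j)\ge\mathbb E\,Q^\pi(s_j,\pi^\circ(s_j))-2k\sigma\ge\mathbb E\,V^*(s_j)-p-A\Delta_{j+1}-2k\sigma.$$

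The second inequality holds because $V^*-V^\pi\ge0$ and a uniform action agrees with $\pi^\circ$ with probability $1/A$. Since $\Delta_d=0$, we obtain $\Delta_0\le(p+2k\sigma)A^d$. Taking $\sigma=\varepsilon A^{-d}/(2k)$ and applying Hoeffding's inequality proves (b).

*Part (c).* Divide the $d$ steps into $G=\lceil d/\ell\rceil$ segments of lengths $\ell_i\le\ell$. Set $\eta=\varepsilon/(2G)$ and $\sigma=\varepsilon/(4Gk)$. Let $q_1=0$ and $q_i=q$ for $i>1$. For every class $x$ at the start of a segment, maintain a number $U(x)$, initially $V_{\max}$.

A *pass* chooses policies for the segments in order, reaching each segment with the policies already chosen in that pass. For a class $x$ at the start of segment $i$, define

$$Y_x=\mathbb 1\{\text{segment }i\text{ starts in }x\}\,\big(R_i+Z_i-U(x)+q_i+\ell_ip+\eta\big).$$

Here $R_i$ is the total reward of the segment's $\ell_i$ decision states. The quantity $Z_i$ is $U$ of the class that starts the next segment, or $R(s_d)$ when $i=G$.

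Using fresh trajectories, estimate $\mathbb E\,Y_x$ to within $\sigma$ for every $x$ and every policy that maps class sequences within the segment to actions. There are at most $A^{\ell k^\ell}$ such policies, so (6) applies at the stated cost. For each $x$, choose the empirically best policy by backward induction on the tree of sampled abstract histories, summing over outcomes and maximizing over actions. If the best estimate for some $x$ is below $-\sigma$, decrease $U(x)$ by $\eta$ and start a new pass. Otherwise proceed to the next segment.

Suppose all estimates are accurate. We claim that $U(x)\ge\max_{s\in x}V^*(s)$ always holds. It holds initially. When $U(x)$ is about to be decreased, $\mathbb E\,Y_x<0$ for the segment policy $\pi^\circ$. Thus $x$ is reached with positive probability, and (5) and the claim for the next segment imply

$$\mathbb E[V^*(s)\mid s\in x]+q_i+\eta<U(x).$$

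Values within $x$ differ by at most $q_i$, so the claim survives the decrease.

It follows that there are at most $1+2GkV_{\max}/\eta$ passes. We stop at that limit and choose $\zeta$ by a union bound over these passes.

In the completed pass, the chosen policies satisfy $\mathbb E\,Y_x\ge-2\sigma$ for every $x$. Sum over classes and segments. The intermediate $U$ terms cancel, and the combined policy $\pi$ satisfies

$$V^\pi(s_0)\ge U(\chi(s_0))-(G-1)q-dp-G\eta-2Gk\sigma\ge V^*(s_0)-(G-1)q-dp-\varepsilon.\qquad\square$$

For $\Lambda\ge2dp$, apply (c) with $\ell=\min\{d,\lceil4dq/\Lambda\rceil\}$ and $\varepsilon=\Lambda/4$. This matches Theorem 1.

**Corollary 2.** *Under the hypotheses of Theorem 1, suppose also that $\Lambda\ge2dp$. The infimum of the exponents $c$ for which a tractable trajectory planner has loss $\Lambda$ with $O(k^c)$ trajectories lies between $\kappa\nu$ and $4\nu+O(1)$.*

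Part (b) shows that the exponent drops to a constant once $\Lambda>pA^d$, so the base $A$ in Theorem 1 cannot be increased. With $p=0$, it also matches Theorem 2.

**Corollary 3.** *Under Assumption 1, for $A$ a power of two and $\pi^*$-irrelevance abstractions, $A^2$ is the smallest base $b$ for which $b^d\,\mathrm{poly}$ trajectories suffice within the time allowed in Theorem 2. With unlimited computation, $b=A$ suffices.*

Some hardness assumption is needed for Theorem 1. If P = NP, the maximization in part (a) takes polynomial time, and $O(k)$ trajectories suffice.

The restriction to trajectory sampling is also needed. Sparse sampling restarts the simulator below the root and achieves any fixed positive loss at a cost independent of $k$ (Kearns, Mansour, and Ng 2002). Our bounds concern large abstract state spaces, and they do not determine the cost of planning when $k\le A$.

## Related Work

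The closest work is that of Hostetler, Fern, and Dietterich (2014; 2017), who bound the loss of search in an abstract tree. We ask what any efficient trajectory planner must pay for a comparable guarantee.

Information-theoretic lower bounds exponential in depth are known when an optimal policy is representable (Du et al. 2020). In our setting, no argument of that kind can exceed Theorem 3(a), so none can give a factor $k^{\Omega(d)}$ or the base $A^2$. Du, Yang, and Wang (2024) use consecutive hard blocks to trade value approximation error against samples. Our short blocks play a similar role.

Krishnamurthy, Li, and Sekhari (2025) analyze exponential error amplification in PSDP under realizability, and Theorem 3(b) is an analysis of that type. Their hard examples for PSDP are small tabular MDPs that other algorithms solve easily. They and Li (2026) also give information-theoretic lower bounds for policy learning from a reset distribution. In contrast, Theorem 1 forces amplification on every tractable planner at sample sizes where it is statistically avoidable.

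Random constraint satisfaction has been used to trade samples against computation in supervised learning (Daniely, Linial, and Shalev-Shwartz 2013) and tensor completion (Barak and Moitra 2016; Bangachev et al. 2024). The principle that the lowest nonzero Fourier degree governs the hardness of a planted problem appears in Feldman, Perkins, and Vempala (2015). Kane et al. (2022) prove a computational-statistical gap for linear value functions. As in Theorem 2, they replace the true MDP by a simulator that is hard to distinguish from it.

## Summary

We have studied whether the guarantee for $(p,q)$-consistent aggregation can be kept without the stochastic branching of the abstract tree. Under sparse LPN, with $A$ a power of two and the parameter conditions of Corollary 2, tractable trajectory planners need $k^{\Theta(\min\{d,dq/\Lambda\})}$ trajectories for loss $\Lambda$. Trajectory sampling removes $q$ from the limiting loss, but $q$ still controls the cost of approaching that limit. For exact $\pi^*$-irrelevance, the same construction shows that efficient planners with polynomial dependence on $k$ have optimal effective branching factor $A^2$.
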